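\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,geometry,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\egen}{\epsilon_{\mathrm{gen}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Black-Box Generalization by Counting:\\ A Short Proof for Zeroth-Order Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the generalization bound of Nikolakakis, Haddadpour, Kalogerias and Karbasi for \textit{Zeroth-order Stochastic Search} (ZoSS) on bounded, Lipschitz and smooth nonconvex losses. We obtain the tight form of their bound, with the same constants and no added assumption. The proof fixes the order in which the examples are read. The examples read in the first few steps are simply counted, and the total influence of all the others obeys one scalar recursion in which the sample size does not appear. No comparison with SGD, stopping time or optimization over a burn-in parameter is needed. The same argument covers every data-independent sampling order, unbounded losses and mini-batches. Carried out in mean square, it also lowers the exponent of the number of iterations.
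\end{abstract}
\textbf{Keywords:} Generalization Error, Zeroth-Order Optimization, On-Average Stability

\section{Introduction}
Zeroth-order methods train a model from loss values alone, using finite differences along random directions in place of gradients~\cite{duchi,nesterov}. Nikolakakis et al.~\cite{source} showed that one such method, ZoSS, has essentially the generalization guarantee that Hardt et al.~\cite{hardt} proved for SGD. Their main result~\cite[Theorem 5]{source} concerns a bounded, Lipschitz, $\beta$-smooth loss and step sizes proportional to $C/t$. After $T$ steps on $n$ examples, it bounds the generalization error by $\mathcal{O}(T^{C\beta/(C\beta+1)}/n)$, with an explicit constant that is free of the dimension. In this paper we give a simpler proof of that theorem.

The original proof splits the difference of two ZoSS updates into an SGD part and an estimation error. It controls the first by lemmas of~\cite{hardt} and the second by a variance bound, separately on two events. It then conditions on the first time that a replaced example is sampled, applies the burn-in lemma~\cite[Lemma 3.11]{hardt}, and minimizes over the length of the burn-in. Later work has widened the scope of the result. Liu et al.~\cite{liu} treat further estimators and algorithms, Park et al.~\cite{park} treat subspace perturbations, and Chen et al.~\cite{chen} use on-average stability in the federated setting. Zeng and Lei~\cite{zenglei} and Zeng et al.~\cite{zly} allow larger step sizes for convex and convex--concave problems, respectively. To our knowledge, none of these works gives a shorter derivation of the theorem.

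Our argument draws on several known ideas. The replace-one identity for the generalization error is classical~\cite{bousquet,shalev}, and averaging parameter distances over the replaced index is the on-average model stability of Lei and Ying~\cite{leiying}. Closest to our approach, Nikolakakis, Karbasi and Kalogerias~\cite{select} observed that summing over this index makes the sampling order irrelevant for gradient methods. They do not assume a bounded loss, and their nonconvex rate is $T^{C\beta}/n$. Paying for the early steps with the bound on the loss is due to Hardt et al.~\cite{hardt}; see Zhang et al.~\cite{zhang} for a refined hitting-time analysis. The linearization of the estimator and the Gaussian moments are standard~\cite{duchi,nesterov,source}. What we add is the way these fit together: the burn-in amounts to deleting a few terms from the on-average sum, and the tight bound of~\cite{source} then comes from a single integral.

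\paragraph{Notation.} The norm $\|\cdot\|$ is Euclidean, and gradients are taken in $w\in\R^d$. Throughout, the loss $f(\cdot,z)$ is nonnegative, $L$-Lipschitz and $\beta$-smooth for every example $z$, that is,
\[
\|\nabla f(w,z)\|\le L,\qquad \|\nabla f(w,z)-\nabla f(w',z)\|\le\beta\|w-w'\|.
\]
Each step uses $K$ random directions, and $\Gamma\triangleq 1+\sqrt{(3d-1)/K}$ is the constant $\Gamma^d_K$ of~\cite{source}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{2.3cm}||p{5.6cm}|p{5.2cm}|}
\hline
Ingredient & Original proof~\cite{source} & This work\\
\hline\hline
One update & SGD map plus centered error, expanded on each of two events & One uncentered estimate for all pairs of inputs\\
\hline
Sampled indices & Independent and uniform & Arbitrary and fixed\\
\hline
Early steps & Stopping time, conditional recursion and burn-in lemma & $t_0$ steps read at most $t_0$ examples\\
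\hline
Final bound & Minimization over $t_0$ & One integral\\
\hline
\end{tabular}
\caption{The two proofs of \cite[Theorem 5]{source}.}\label{table}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove \cite[Theorem 5]{source} in full from one short lemma, without quoting any stability result (Theorem~\ref{thm:main}). Table~\ref{table} lists what has been removed. The proof applies to every data-independent sampling order, including cyclic passes and reshuffling.
\item The remaining nonconvex generalization bounds of~\cite{source} for ZoSS follow in a few lines (Corollary~\ref{cor:unbounded} and Section~\ref{sec:batch}).
\item As a by-product, under the same assumptions the exponent $C\beta/(C\beta+1)$ of $T$ can be lowered to $C\beta/(C\beta+\Gamma)$, at the price of a larger constant (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Problem Statement}
Let $S=(z_1,\ldots,z_n)$ and one further example $z'$ be drawn independently from a distribution $\mathcal D$. Write $R(w)\triangleq\E f(w,z')$ and $R_S(w)\triangleq\frac1n\sum_{i}f(w,z_i)$. For an algorithm with output $W_T$, we wish to bound
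\[
\egen\triangleq\E[R(W_T)-R_S(W_T)].
\]
Let $S^{(i)}=(z^{(i)}_1,\ldots,z^{(i)}_n)$ be $S$ with $z_i$ replaced by $z'$. Let $W_t^{(i)}$ be the iterates obtained on $S^{(i)}$ with the same internal randomness. The output $W_T^{(i)}$ has the law of $W_T$ and is independent of $z_i$. Hence $\E f(W_T^{(i)},z_i)=\E R(W_T)$, and
\begin{equation}\label{eq:replace}
n\,\egen=\sum_{i=1}^n\E\big[f(W_T^{(i)},z_i)-f(W_T,z_i)\big].
\end{equation}

\section{Zeroth-Order Stochastic Search (ZoSS)}
Given $\mu>0$ and independent directions $U_1,\ldots,U_K\sim\mathcal N(0,I_d)$, the gradient estimator is
\[
\Delta f_{w,z}\triangleq\frac1K\sum_{k=1}^K\frac{f(w+\mu U_k,z)-f(w,z)}{\mu}\,U_k .
\]
ZoSS draws fresh directions at each step and, with step sizes $\alpha_t\ge0$, sets
\begin{equation}\label{eq:zoss}
W_t=W_{t-1}-\alpha_t\,\Delta f_{W_{t-1},z_{i_t}},\qquad t=1,\ldots,T.
\end{equation}
In~\cite{source} the indices $i_t\in\{1,\ldots,n\}$ are independent and uniform. We require only that $(W_0,i_1,\ldots,i_T)$ be independent of the examples and the directions. Our bounds do not depend on its value, so \emph{we treat $W_0$ and the indices as deterministic}; the general case follows by averaging. As in~\cite{source}, we assume that for some $c>0$
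\begin{equation}\label{eq:mu}
\mu\le\frac{cL\Gamma}{n\beta(3+d)^{3/2}}.
\end{equation}

\section{Main Results}
\subsection{Stability Analysis}
We need only one property of the estimator.

\begin{lemma}[ZoSS Estimator Differences]\label{lem}
Assume \eqref{eq:mu}. For all $w,w',z,z'$, two estimators that share their directions satisfy
\[
\E\|\Delta f_{w,z}-\Delta f_{w',z'}\|\le\Gamma\Big(\|\nabla f(w,z)-\nabla f(w',z')\|+\frac{cL}{n}\Big).
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem}.}
Smoothness gives $|f(w+u,z)-f(w,z)-\langle\nabla f(w,z),u\rangle|\le\beta\|u\|^2/2$, so
\begin{equation}\label{eq:linear}
\Delta f_{w,z}=M\nabla f(w,z)+r_{w,z},\qquad M\triangleq\frac1K\sum_{k}U_kU_k^{\top},\qquad \|r_{w,z}\|\le\frac{\mu\beta}{2K}\sum_{k}\|U_k\|^3 .
\end{equation}
For $U\sim\mathcal N(0,I_d)$ we have $\E(UU^\top)^2=\E[\|U\|^2UU^\top]=(d+2)I_d$, since the off-diagonal entries vanish by symmetry and each diagonal entry is $3+(d-1)$. Therefore
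\[
\E M^2=\frac{K(d+2)+K(K-1)}{K^2}\,I_d=\Big(1+\frac{d+1}{K}\Big)I_d\preceq\Gamma^2I_d ,
\]
and $\E\|Mv\|\le(v^\top\E[M^2]v)^{1/2}\le\Gamma\|v\|$ for every $v$. The trace of the same Gaussian identity is $\E\|U\|^4=d(d+2)$, so $\E\|U\|^3\le(d(d+2))^{3/4}\le(3+d)^{3/2}$. By \eqref{eq:mu}, $\E\|r_{w,z}\|\le cL\Gamma/(2n)$. Subtracting two copies of \eqref{eq:linear} proves the claim.\qedwhite

\subsection{Generalization Error Bounds}
\begin{theorem}[Nonconvex Bounded Loss $|$ Any Sampling Order]\label{thm:main}
Assume that $f\in[0,1]$, that \eqref{eq:mu} holds, and that $\alpha_t\le C/(t\Gamma)$ for some $C>0$ and all $t\le T$. Put $q\triangleq C\beta$ and $B\triangleq(2+c)CL^2$. Then for every $\tau>0$ with $\tau^{q+1}\ge BT^q$,
\begin{equation}\label{eq:main}
|\egen|\le\frac1n\sum_{t=1}^T\min\Big\{1,\Big(\frac\tau t\Big)^{q+1}\Big\}\le\frac\tau n\max\Big\{1,\;1+\frac{1-(\tau/T)^q}{q}\Big\}.
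\end{equation}
In particular,
\begin{align}
|\egen|&\le\frac{B^{\frac1{q+1}}(eT)^{\frac q{q+1}}}{n}\max\Bigg\{1,\;1+\frac1q-\frac{e^{q}}{\beta C^{\frac1{q+1}}}\bigg(\frac{(2+c)L^2}{eT}\bigg)^{\frac q{q+1}}\Bigg\}\label{eq:tight}\\
&\le\frac{1+1/q}{n}\,B^{\frac1{q+1}}(eT)^{\frac q{q+1}}.\label{eq:short}
\end{align}
\end{theorem}
Inequalities \eqref{eq:tight} and \eqref{eq:short} are the two bounds of \cite[Theorem 5]{source}. The smallest admissible $\tau$ gives \eqref{eq:short} with $T$ in place of $eT$. The sum in \eqref{eq:main} has a direct reading. Step $t$ creates a discrepancy of at most $B/t$, the later steps amplify it by at most $(T/t)^q$, and an early step may instead be charged $1$ for the example that it reads.

\paragraph{Proof of Theorem~\ref{thm:main}.}
\emph{Counting.} Let $t_0=\min\{\lfloor\tau\rfloor,T\}$, let $I=\{1,\ldots,n\}\setminus\{i_1,\ldots,i_{t_0}\}$, and set
\[
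\delta_t^{(i)}\triangleq\E\|W_t-W_t^{(i)}\|,\qquad D_t\triangleq L\sum_{i\in I}\delta_t^{(i)} .
\]
No index in $I$ is read during the first $t_0$ steps, so $D_{t_0}=0$. At most $t_0$ terms of \eqref{eq:replace} have $i\notin I$, and each lies in $[-1,1]$. Applying the Lipschitz property to the other terms gives
\begin{equation}\label{eq:count}
n|\egen|\le t_0+D_T .
\end{equation}

\emph{Recursion.} At step $t$ the runs on $S$ and $S^{(i)}$ read the same example unless $i=i_t$. Their gradients thus differ in norm by at most $\beta\|W_{t-1}-W_{t-1}^{(i)}\|+2L\,\ind{i=i_t}$. Lemma~\ref{lem}, applied to the fresh directions of step $t$, yields
\begin{equation}\label{eq:single}
\delta_t^{(i)}\le\delta_{t-1}^{(i)}+\Gamma\alpha_t\Big(\beta\delta_{t-1}^{(i)}+2L\,\ind{i=i_t}+\frac{cL}{n}\Big).
\end{equation}
Multiply by $L$ and sum over $i\in I$. There are at most $n$ terms and at most one nonzero indicator, so
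\begin{equation}\label{eq:rec}
D_t\le(1+\beta\Gamma\alpha_t)D_{t-1}+(2+c)L^2\Gamma\alpha_t .
\end{equation}
For our step sizes this gives $D_t\le e^{q/t}D_{t-1}+B/t$. Since $\sum_{j=t+1}^T1/j\le\log(T/t)$,
\[
D_T\le\sum_{t=t_0+1}^T\frac Bt\Big(\frac Tt\Big)^q\le\sum_{t=t_0+1}^T\Big(\frac\tau t\Big)^{q+1}.
\]
Together with \eqref{eq:count}, this is the first inequality in \eqref{eq:main}.

\emph{Integration.} If $\tau\ge T$, the sum in \eqref{eq:main} equals $T\le\tau$. Otherwise, since its terms are nonincreasing, it is at most
\[
\int_0^T\min\{1,(\tau/x)^{q+1}\}\,dx=\tau+\frac\tau q\big(1-(\tau/T)^q\big).
\]
This proves \eqref{eq:main}. The choice $\tau=B^{1/(q+1)}(eT)^{q/(q+1)}$ has $(\tau/T)^q=e^q(B/(eT))^{q/(q+1)}$ and turns \eqref{eq:main} into \eqref{eq:tight}. Dropping the negative term gives \eqref{eq:short}.\qedwhite

\medskip
The proof of the main theorem is now complete, and the rest of the paper collects its by-products. Note that \eqref{eq:count} and \eqref{eq:rec} hold for all step sizes and every $t_0\in\{0,\ldots,T\}$. The choice $t_0=T$ gives $|\egen|\le T/n$, which implies \cite[Corollary 6]{source}. The choice $t_0=0$ makes no use of the bound on the loss and gives the following.

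\begin{corollary}[Unbounded Loss $|$ Arbitrary Step Sizes]\label{cor:unbounded}
Assume \eqref{eq:mu}, and let $R(W_0)<\infty$ so that $\egen$ is defined. Then
\[
|\egen|\le\frac{(2+c)L^2}{n\beta}\bigg(\exp\Big(\beta\Gamma\sum_{t=1}^T\alpha_t\Big)-1\bigg).
\]
\end{corollary}
The last factor is at most $C\beta$ if $\alpha_t\le\log(1+C\beta)/(T\beta\Gamma)$, at most $e^{C\beta}-1$ if $\alpha_t\le C/(T\Gamma)$, and at most $(eT)^{C\beta}-1\le(eT)^{C\beta}\min\{1,C\beta\log(eT)\}$ if $\alpha_t\le C/(t\Gamma)$. This recovers the nonconvex statements of \cite[Theorems 7 and 8]{source}.

\paragraph{Proof of Corollary~\ref{cor:unbounded}.}
Take $t_0=0$ and $\rho=(2+c)L^2/\beta$. By \eqref{eq:rec}, $D_t+\rho\le e^{\beta\Gamma\alpha_t}(D_{t-1}+\rho)$. Iterate from $D_0=0$ and apply \eqref{eq:count}.\qedwhite

\section{Generalization of Mini-Batch ZoSS}\label{sec:batch}
Suppose that step $t$ averages the estimators of $m$ examples, chosen independently of the data and the directions. Applying Lemma~\ref{lem} to each of them gives \eqref{eq:single}, with $\ind{i=i_t}$ replaced by the fraction of the batch that has index $i$. These fractions sum to $1$ over $i$. Hence \eqref{eq:rec} and Corollary~\ref{cor:unbounded} hold unchanged for every $m$.

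For bounded losses the count changes, because $t_0$ steps now read up to $mt_0$ examples. Thus \eqref{eq:count} becomes $n|\egen|\le mt_0+D_T$. Under the assumptions of Theorem~\ref{thm:main}, it follows that \eqref{eq:main} holds with $n/m$ in place of $n$ whenever $m\tau^{q+1}\ge BT^q$.

\section{Discussion: Uniform Stability and a Smaller Exponent}
The proof in~\cite{source} passes through uniform stability, and that conclusion can be recovered as well. In the setting of Theorem~\ref{thm:main}, fix $S$, $z'$, $i$ and a test point $z$, and take expectations over the directions only. Inequality \eqref{eq:single} remains valid, and
\[
\E|f(W_T,z)-f(W_T^{(i)},z)|\le\sum_{t=1}^{t_0}\ind{i=i_t}+\sum_{t=t_0+1}^T\frac{CL^2}{t}\Big(\frac Tt\Big)^q\Big(2\cdot\ind{i=i_t}+\frac cn\Big).
\]
Indeed, either the first sum is at least $1$, or $\delta^{(i)}_{t_0}=0$ and we iterate \eqref{eq:single}. If each $i_t$ is uniform, every indicator averages to $1/n$. The bounds of Theorem~\ref{thm:main} then hold for the uniform stability constant too.

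With the indices fixed, the distance between two runs can also be measured in mean square. The fluctuation of $M$ then affects the growth factor only at second order in the step size. This effect is used for convex and convex--concave problems in~\cite{zenglei,zly}. In the present setting it gives the next result.

\begin{theorem}[Nonconvex Bounded Loss $|$ Smaller Exponent]\label{thm:sharp}
Under the assumptions of Theorem~\ref{thm:main}, let $p=q/\Gamma$. Then \eqref{eq:main} holds with $p$ in place of $q$ for every $\tau>0$ with $\tau^{p+1}\ge e^{q^2/2}BT^p$.
\end{theorem}
With the other parameters fixed, the rate is therefore $\mathcal O(T^{C\beta/(C\beta+\Gamma)}/n)$. The proof is in Appendix~\ref{app}.

\section{Conclusion}
The generalization bound of~\cite{source} follows from one Gaussian moment identity and the fact that each step reads one example. Summing over the replaced example removes the sampling probabilities from the recursion and reduces the burn-in to a count. The resulting proof keeps every constant of the original theorem and applies to any data-independent sampling order.

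\begin{thebibliography}{99}\small
\bibitem{duchi} J.~C. Duchi, M.~I. Jordan, M.~J. Wainwright, and A.~Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. \emph{IEEE Transactions on Information Theory}, 61(5):2788--2806, 2015.
\bibitem{nesterov} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17(2):527--566, 2017.
\bibitem{source} K.~E. Nikolakakis, F.~Haddadpour, D.~S. Kalogerias, and A.~Karbasi. Black-box generalization: Stability of zeroth-order learning. In \emph{NeurIPS}, 2022. Numbering follows arXiv:2202.06880.
\bibitem{hardt} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016. Numbering follows arXiv:1509.01240.
\bibitem{liu} X.~Liu, H.~Zhang, B.~Gu, and H.~Chen. General stability analysis for zeroth-order optimization algorithms. In \emph{ICLR}, 2024.
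\bibitem{park} S.~Park, J.~Yun, S.~Kim, S.~Kundu, and E.~Yang. Elucidating subspace perturbation in zeroth-order optimization: Theory and practice at scale. arXiv:2501.19099, 2025.
\bibitem{chen} J.~Chen, H.~Chen, B.~Gu, and H.~Deng. Fine-grained theoretical analysis of federated zeroth-order optimization. In \emph{NeurIPS}, 2023.
\bibitem{zenglei} S.~Zeng and Y.~Lei. Stochastic gradient methods: Bias, stability and generalization. \emph{Journal of Machine Learning Research}, 27(6):1--55, 2026.
\bibitem{zly} S.~Zeng, Y.~Lei, and Y.~Ying. Generalization analysis of biased stochastic gradient methods for minimax problems. arXiv:2610.19322, 2026.
\bibitem{bousquet} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.
\bibitem{shalev} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{Journal of Machine Learning Research}, 11:2635--2670, 2010.
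\bibitem{leiying} Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In \emph{ICML}, 2020. arXiv:2006.08157.
\bibitem{select} K.~E. Nikolakakis, A.~Karbasi, and D.~Kalogerias. Select without fear: Almost all mini-batch schedules generalize optimally. arXiv:2305.02247, 2023.
\bibitem{zhang} Y.~Zhang, W.~Zhang, S.~Bald, V.~Pingali, C.~Chen, and M.~Goswami. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274, 2021.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:sharp}}\label{app}
Define $t_0$, $I$ and $D_t$ as before, now with $\delta_t^{(i)}\triangleq(\E\|W_t-W_t^{(i)}\|^2)^{1/2}$. Then $D_{t_0}=0$, and \eqref{eq:count} still holds by Jensen's inequality. Fix $i$ and $t$, let $X=W_{t-1}-W_{t-1}^{(i)}$, and let
\[
V=\nabla f(W_{t-1},z_{i_t})-\nabla f(W_{t-1}^{(i)},z_{i_t}),\qquad Y=\nabla f(W_{t-1}^{(i)},z_{i_t})-\nabla f(W_{t-1}^{(i)},z^{(i)}_{i_t}).
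\]
We have $\|V\|\le\beta\|X\|$ and $\|Y\|\le2L\,\ind{i=i_t}$. By \eqref{eq:linear}, with $r$ and $r'$ the remainders of the two runs,
\[
W_t-W_t^{(i)}=(X-\alpha_tMV)-\alpha_tMY-\alpha_t(r-r').
\]
The matrix $M$ is independent of $(X,V,Y)$, with $\E M=I_d$ and $\E M^2\preceq\Gamma^2I_d$. For the first term,
\[
\E\|X-\alpha_tMV\|^2\le\E\big[\|X\|^2-2\alpha_t\langle X,V\rangle+\alpha_t^2\Gamma^2\|V\|^2\big]\le\Big(1+\frac{2p}{t}+\frac{q^2}{t^2}\Big)\E\|X\|^2 .
\]
The second term has root mean square at most $(2CL/t)\ind{i=i_t}$. The third has root mean square at most $cCL/(nt)$, by \eqref{eq:mu}, \eqref{eq:linear} and the chi-square moment $\E\|U\|^6=d(d+2)(d+4)\le(3+d)^3$. Minkowski's inequality and summation over $i\in I$ give
\[
D_t\le\exp\Big(\frac pt+\frac{q^2}{2t^2}\Big)D_{t-1}+\frac Bt .
\]
Since $\sum_{j\ge2}j^{-2}\le1$, it follows that
\[
D_T\le e^{q^2/2}\sum_{t=t_0+1}^T\frac Bt\Big(\frac Tt\Big)^p\le\sum_{t=t_0+1}^T\Big(\frac\tau t\Big)^{p+1}.
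\]
Inequality \eqref{eq:count} and the integration step in the proof of Theorem~\ref{thm:main}, with $p$ in place of $q$, finish the proof.\qedwhite

\end{document}
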